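# Batch Policy Learning under Constraints That Hold at Every History

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained policies are usually required to meet their constraints in expectation from the initial state. Such a policy can still reach, or randomize into, situations in which it is known to be unsafe. We study batch learning under the stronger requirement that the expected remaining constraint costs stay below their thresholds after every history. Optimal policies then need memory, and the standard solution divides a budget among successor states, which requires a transition model. We show that no model is needed. We give a meta-algorithm that reduces the problem to vector-valued regression, with errors that accumulate linearly in the horizon and with no Slater condition. It competes with all history-dependent policies at the rate $n^{-1/2}$, both for general function classes and for low-rank MDPs with unknown features. In linear MDPs it needs coverage of the comparator only, and a fallback option makes it exactly feasible at every history. The same reduction learns optimal correlated equilibria. We also prove that the assumptions which suffice for ordinary constraints leave this problem exponentially hard.

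## 1 Introduction

We study how to learn, from a fixed dataset, a policy whose constraints remain satisfied while it runs. Le, Voloshin and Yue (2019) introduced batch policy learning under constraints and reduced it to regression. Their guarantee bounds the constraint cost of a mixture of policies, averaged over the draw of the policy and over the whole trajectory. Later work weakened the coverage and approximation assumptions but kept this criterion (Hong et al., 2024; Hong & Tewari, 2024; Ko et al., 2025).

The criterion is weaker than safety applications call for. Suppose a vehicle must collide with probability at most 1%. A mixture that deploys, once in a hundred trips, a controller that is certain to crash meets this constraint. So does a policy that gives up in any situation that is rare enough, a defect noted by Haviv (1996). What one wants is that the remaining risk be acceptable *given everything that has happened so far*. We therefore ask: *can such a guarantee be learned from off-policy data when the state space is too large for the dynamics to be estimated?*

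There are three obstacles. First, there is one constraint per history, so the Lagrangian has exponentially many multipliers and Markov policies are not optimal. Second, the classical remedy keeps a promised cost as memory and splits it among the successor states (Spear & Srivastava, 1987; Abreu et al., 1990). The split requires the transition probabilities, which cannot be learned in a large state space even when the kernel has rank one. Third, intersecting an estimated set of achievable costs with the constraints can magnify its error at every step.

Our policy passes a *price vector* to the next state instead of a budget. Multipliers have long served as state variables in the theory of recursive contracts (Marcet & Marimon, 2019). Their statistical value is that the same price goes to every successor, so its effect is a conditional expectation that regression can estimate. Our contributions are:

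- We give a model-free reduction to regression for a general class of vector-valued recursive problems. It includes constraints at every history, and its error grows linearly in the horizon (Theorem 4.1).
- The policy chooses its own prices, so regression must be accurate at the worst price for each state. We give subroutines with this property and obtain end-to-end rates of $n^{-1/2}$ (Theorems 4.2 and 4.3). To our knowledge, earlier guarantees for such constraints all assume a known or tabular model.
- In linear MDPs we need only single-policy coverage, and we obtain exact feasibility when a fallback is available (Theorem 4.4). The reduction also learns optimal correlated equilibria (Corollary 4.5).
- We show that concentrability and ordinary Bellman completeness, the assumptions of Le et al., do not suffice for even one such constraint (Theorem 4.6).

## 2 Problem Formulation

Let $X$ be a standard Borel state space, $A$ a finite action set, $H$ the horizon and $x_1$ the initial state. A random start is modeled by a dummy first step. The kernels $P_h$ are unknown. The objective cost $c_h(x,a)$ and the constraint costs $g_{h,1}(x,a),\dots,g_{h,m}(x,a)$ lie in $[0,b_h]$, for known bounds with $\sum_h b_h\le1$. Put $B_h=\sum_{t\ge h}b_t$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

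After the history $\omega_h=(x_1,a_1,\xi_1,\dots,x_h)$, a policy draws an action $a_h$ and an optional auxiliary variable $\xi_h$. Then $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$. Define
$$C(\pi)=\mathbb E^\pi\sum_{h=1}^H c_h(x_h,a_h),\qquad G_h^\pi(\omega_h)=\mathbb E^\pi\Big[\sum_{t\ge h}g_t(x_t,a_t)\,\Big|\,\omega_h\Big].$$
Our policies record all their randomness in the history, so their guarantees are conditional on it.

### 2.1 Batch Policy Learning under Conditional Constraints

For each $h$ we have a batch $D_h$ of $n$ independent transitions $(x,a,c,g,x')$ with $(x,a)\sim\mu_h$. The batches are independent; $Hn$ logged trajectories provide such data. Given known thresholds $\tau_h:X\to[0,1]^m$, the goal is
$$\min_\pi\ C(\pi)\quad\text{s.t.}\quad G_h^\pi(\omega_h)\le\tau_h(x_h)\ \text{ almost surely, for all }h.\tag{OPT}$$

We measure infeasibility by what an auditor finds who may inspect the system at any moment:
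$$\mathrm{viol}_h=\max_i\big(G^\pi_{h,i}(\omega_h)-\tau_{h,i}(x_h)\big)_+,\qquad Z(\pi)=\sup_\sigma\ \mathbb E^\pi[\mathrm{viol}_\sigma].$$
Here $\sigma$ ranges over stopping times in $\{1,\dots,H\}$. A policy is feasible exactly when $Z(\pi)=0$. Stopping at the first violation of size $s$ shows that
$$\Pr{}^\pi\big(\exists h:\ \mathrm{viol}_h\ge s\big)\le Z(\pi)/s .$$

### 2.2 Examples

**Ordinary constraints.** Taking $\tau_h\equiv\mathbf 1$ for $h>1$ gives the finite-horizon version of the problem of Le et al.

**Continuing safety.** If $g$ indicates a collision, (OPT) bounds the conditional probability of a future collision at all times. Memory is needed. Suppose two equally likely states, with thresholds 0 and 1, lead to a common unconstrained state that offers $(c,g)=(0,1)$ or $(1,0)$. The optimal cost is $1/2$, but every feasible Markov policy, or mixture of Markov policies, costs 1.

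**Participation.** If $g_i$ is the cost of a party who may leave at any time for an outside option $\tau_{h,i}(x)$, then (OPT) asks for an optimal self-enforcing contract (Thomas & Worrall, 1988).

### 2.3 Equivalence between Conditional Constraints and a Vector Recursion

We solve a more general problem. Let $\ell_h(x,a)\in[0,b_h]^J$ be an observed cost vector, with coordinates $0,\dots,J-1$. An *aggregator* is a known map $\Phi_h(x,p,q)\in[0,B_h]^J$ of a state, an action distribution $p$, and vectors $q_a\in[0,B_h]^J$ for $a\in A$. It is measurable in $x$ and continuous in $(p,q)$. For all $s_a\ge0$ it satisfies
$$q_a\le q'_a+s_a\mathbf 1\ \text{ whenever }p_a>0\quad\Longrightarrow\quad\Phi_h(x,p,q)\le\Phi_h(x,p,q')+\Big(\sum_ap_as_a\Big)\mathbf 1.\tag{1}$$
Convexity is not required. The value of a policy is defined by $W^\pi_{H+1}=0$ and
$$Q_h^\pi(\omega_h,a)=\ell_h(x_h,a)+\mathbb E^\pi[W^\pi_{h+1}\mid\omega_h,a_h=a],\qquad W_h^\pi(\omega_h)=\Phi_h\big(x_h,\pi(\cdot\mid\omega_h),Q_h^\pi(\omega_h,\cdot)\big).$$
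Write $W(\pi)=W_1^\pi(x_1)$, with coordinates $W_j(\pi)$. Given bounds $\rho_j$, consider
$$\min_\pi\ W_0(\pi)\quad\text{s.t.}\quad W_j(\pi)\le\rho_j\ \text{ for all }j\ge1.\tag{REC}$$

**Proposition 2.1.** *Let $J=m+2$ and $\ell=(c,g,0)$. With $v=\sum_ap_aq_a$, let*
$$\Phi_h(x,p,q)=\Big(v_0,\dots,v_m,\ \max\big\{v_{m+1},\ \max_{1\le i\le m}(v_i-\tau_{h,i}(x))\big\}\Big).$$
*Then $\Phi$ is an aggregator and $W(\pi)=(C(\pi),G_1^\pi(x_1),Z(\pi))$. Hence (OPT) is (REC) with $\rho=(1,\dots,1,0)$.* (Proof in Appendix A.)

## 3 Proposed Approach

### 3.1 Meta-Algorithm

Let $N=J\lceil\sqrt n\rceil$. The set $\Lambda$ of *prices* consists of the probability vectors in $\mathbb R^J$ whose entries are multiples of $1/N$. Then $|\Lambda|\le(N+1)^J$, and every probability vector is within $\eta=n^{-1/2}$ of a price in $\ell_1$ norm.

A *critic* is a function $f_h:X\times A\times\Lambda\to[0,B_h]^J$. It predicts the whole value vector that results from taking action $a$ and passing the price $\lambda$ to the next state. A *decision* $(p,\nu)$ consists of an action distribution $p$ and, for each action, a distribution $\nu_a$ over prices. Its predicted value is
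$$U_h(x,p,\nu)=\Phi_h\Big(x,\ p,\ \big(\textstyle\sum_{\lambda}\nu_a(\lambda)f_h(x,a,\lambda)\big)_{a\in A}\Big).$$

A state that receives the price $\lambda$ answers with
$$\texttt{Best-response}_h(x,\lambda)\in\arg\min_{(p,\nu)}\ \lambda^\top U_h(x,p,\nu).$$
The minimum is attained by compactness, and we fix a measurable tie-breaking rule. Let $V_h(x,\lambda)\in[0,B_h]^J$ be the predicted value of this decision, and let $V_{H+1}=0$. The Bellman operator is
$$(\mathbb T_hf_{h+1})(x,a,\lambda)=\ell_h(x,a)+\int V_{h+1}(x',\lambda)\,P_h(dx'\mid x,a).$$

> **Algorithm 1: Fitted price iteration**
>
> **Input:** batches $D_1,\dots,D_H$, a subroutine `Regress`, a tolerance $\varepsilon$.
>
> 1. For $h=H,\dots,1$, label transition $k$ of $D_h$ with $y_k(\lambda)=\ell_k+V_{h+1}(x'_k,\lambda)$ for every $\lambda\in\Lambda$. Let $f_h$ be the output of `Regress`, clipped to $[0,B_h]^J$.
> 2. Choose the root decision to minimize $U_{1,0}(x_1,p,\nu)$ subject to $U_{1,j}(x_1,p,\nu)\le\rho_j+\varepsilon$ for $j\ge1$.
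> 3. Return the following policy $\widehat\pi$. Holding the decision $(p,\nu)$ at step $h$, draw $a_h\sim p$ and a price $\xi_h\sim\nu_{a_h}$. On observing $x_{h+1}$, adopt $\texttt{Best-response}_{h+1}(x_{h+1},\xi_h)$.

The policy remembers only one price. Executing it requires neither the data nor the transition kernel.

### 3.2 Our Regression Subroutines

Write $z=(x,a)$, and index the scalar outputs by $i\in I=\Lambda\times\{0,\dots,J-1\}$. The policy selects prices after seeing the state, so we need accuracy in the norm
$$\|f\|_{\mu,\infty}=\big(\mathbb E_{z\sim\mu}\max_{i\in I}f_i(z)^2\big)^{1/2}.$$
Fitting the outputs separately and summing their errors loses a factor $\sqrt{|I|}$, which is exponential in $J$. Each subroutine below avoids this loss.

**(A) Low-rank least squares.** Let $F$ be a class of scalar functions with pseudo-dimension $d\ge1$, and let $L_i$ be the mean squared error on output $i$. Among families $(f_i)_{i\in I}$ in $F$ that span at most $d+J$ dimensions, minimize $\max_i[L_i(f_i)-\inf_FL_i]$ to within $1/n$.

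**(B) Tournament.** Let $\mathcal Q_h$ be a finite class of critics. For $f,f'\in\mathcal Q_h$, let $i_k$ be the first index that maximizes $|f_i(z_k)-f'_i(z_k)|$, and set
$$S(f,f')=\frac1n\sum_{k=1}^n\Big[(f_{i_k}(z_k)-y_{k,i_k})^2-(f'_{i_k}(z_k)-y_{k,i_k})^2\Big].$$
Return a minimizer of $\max_{f'}S(f,f')$.

**(C) Pessimistic ridge regression.** Given features $\phi(z)\in\mathbb R^d$ and a confidence level $\delta$, let $\Sigma_h=\mathrm{Id}+\sum_k\phi(z_k)\phi(z_k)^\top$. Return
$$f_i(z)=\phi(z)^\top\Sigma_h^{-1}\sum_k\phi(z_k)y_{k,i}+\alpha\|\phi(z)\|_{\Sigma_h^{-1}},$$
where $\alpha=2\sqrt d+\sqrt{d\log(1+n)+2\log(H|I|/\delta)}=\widetilde O(\sqrt{d+J})$.

## 4 Theoretical Analysis

### 4.1 Guarantee of the Meta-Algorithm

Define the overestimation and underestimation errors
$$e_h^\pm(x,a)=\max_{i\in I}\big(\pm(f_h-\mathbb T_hf_{h+1})_i(x,a)\big)_+ .$$

**Theorem 4.1 (Error propagation).** *The following hold for arbitrary critics.*

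*(a) For every history-dependent policy $\pi$, some root decision satisfies*
$$U_1(x_1,p,\nu)\le W(\pi)+\Big(H\eta+\mathbb E^\pi\sum_he_h^+(x_h,a_h)\Big)\mathbf 1 .$$

*(b) Run $\widehat\pi$ from any root decision, and let $\widehat U_h$ be the predicted value of its decision at step $h$. At every history,*
$$W_h^{\widehat\pi}(\omega_h)\le\widehat U_h+\mathbb E^{\widehat\pi}\Big[\sum_{t\ge h}e_t^-(x_t,a_t)\,\Big|\,\omega_h\Big]\mathbf 1 .$$

Part (a) says that one price of memory matches any policy in all coordinates at once. Part (b) says that the predictions are honored. The proof is in Appendix B.

### 4.2 Generalization Guarantee of the Subroutines

**Assumption 1 (Concentrability).** Under every Markov policy, the law of $(x_h,a_h)$ has density at most $\beta$ with respect to $\mu_h$, for all $h$.

The bound extends to all policies, since each has the same state-action marginals as some Markov policy.

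**Assumption 2 (Closure).** The class $F$ consists of $[0,1]$-valued functions. It contains $\ell_{h,j}+P_hu$ for all $h$, all $j$ and all measurable $u:X\to[0,B_{h+1}]$.

This is the strong form of completeness used by Wang et al. (2020). It covers low-rank MDPs whose features are an unknown member of a known class. It does not restrict the emission distributions, so the model need not be learnable.

**Assumption 3 (Linearity).** We have $\|\phi(z)\|_2\le1$, and every function $\ell_{h,j}+P_hu$ as above equals $\phi^\top\theta$ for some $\|\theta\|_2\le2\sqrt d$.

Subroutine (B) needs neither closure nor linearity. Its error depends on the *inherent Bellman error*
$$d_{\mathcal Q}=\max_h\ \max_{f'\in\mathcal Q_{h+1}}\ \min_{f\in\mathcal Q_h}\|f-\mathbb T_hf'\|_{\mu_h,\infty},\qquad\mathcal Q_{H+1}=\{0\}.$$

**Theorem 4.2 (Regression error).** *Let $\kappa$ be a sufficiently large universal constant. In each case below, with probability at least $1-\delta$, the bound holds for all $h$.*

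*(A) Under Assumption 2,*
$$\|f_h-\mathbb T_hf_{h+1}\|_{\mu_h,\infty}\le e_{\rm A}:=\kappa(d+J)\sqrt{\log(2nJH/\delta)/n}.$$

*(B) For any finite classes,*
$$\|f_h-\mathbb T_hf_{h+1}\|_{\mu_h,\infty}\le e_{\rm B}:=4d_{\mathcal Q}+5\sqrt{\log(H\max_t|\mathcal Q_t|/\delta)/n}.$$

*(C) Under Assumption 3, $e_h^-(z)=0$ and $e_h^+(z)\le2\alpha\|\phi(z)\|_{\Sigma_h^{-1}}$ for every $z$.*

The proof is in Appendix C.

### 4.3 End-to-End Generalization Guarantee

The results of this subsection are proved in Appendix D.

**Theorem 4.3 (Main result).** *Let Assumption 1 hold, and let (REC) be feasible. Run Algorithm 1 with subroutine (A), under Assumption 2, or with subroutine (B). Let $e$ be the corresponding bound in Theorem 4.2, and take $\varepsilon\ge H(\sqrt\beta\,e+\eta)$. With probability at least $1-\delta$, for every feasible history-dependent policy $\pi$,*
$$W_0(\widehat\pi)\le W_0(\pi)+2\varepsilon\qquad\text{and}\qquad W_j(\widehat\pi)\le\rho_j+2\varepsilon\quad(j\ge1).$$
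*In particular, for (OPT),*
$$C(\widehat\pi)\le C(\pi)+2\varepsilon\qquad\text{and}\qquad Z(\widehat\pi)\le2\varepsilon .$$

With (A), the sample size is $n=\widetilde O(\beta H^2(d+m)^2/\varepsilon^2)$. With (B) and $d_{\mathcal Q}=0$, it is
$$n=O\big(\beta H^2\log(H\max_h|\mathcal Q_h|/\delta)/\varepsilon^2\big),$$
and $m$ enters only through the class. The latter bound has the form of the standard one for unconstrained fitted Q iteration. Indeed, for $J=1$ and $\Phi=\sum_ap_aq_a$, our algorithm with (B) is fitted Q iteration. Neither bound involves a Slater constant or the number of states.

For linear MDPs we can drop Assumption 1. Define
$$\Gamma(\pi)=H\eta+2\alpha\sum_h\mathbb E^\pi\|\phi(x_h,a_h)\|_{\Sigma_h^{-1}}.$$
A *fallback* is an option, available before every step, that ends the episode with no further constraint cost and an objective cost of at most 1. Pulling a vehicle over is the motivating case.

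**Theorem 4.4 (Partial coverage and exact feasibility).** *Consider (OPT) under Assumption 3, with subroutine (C). With probability at least $1-\delta$, both statements hold.*

*(a) Any returned policy has $Z(\widehat\pi)\le\varepsilon$. If $\pi$ is feasible and $\Gamma(\pi)\le\varepsilon$, then a policy is returned and $C(\widehat\pi)\le C(\pi)+\Gamma(\pi)$.*

*(b) Suppose there is a fallback and all thresholds are at least $\tau_{\min}>0$. Choose the root decision to minimize $U_{1,0}+(H/\tau_{\min})U_{1,m+1}$. Before step $h$, take the fallback with probability*
$$\zeta_h=\min\Big\{1,\ \max_{1\le i\le m}\big(\widehat U_{h,i}-\tau_{h,i}(x_h)\big)_+\big/\tau_{\min}\Big\}.$$
*The resulting policy $\widetilde\pi$ satisfies every constraint exactly at every history. For every feasible $\pi$,*
$$C(\widetilde\pi)\le C(\pi)+(1+H/\tau_{\min})\,\Gamma(\pi).$$

*Moreover, if the marginals of a fixed policy $\pi$ have densities at most $\beta_\pi$ with respect to the $\mu_h$, then $\mathbb E\,\Gamma(\pi)\le H\eta+2\alpha H\sqrt{2\beta_\pi d/n}$.*

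Feasibility here requires no coverage at all. Each best response is a linear program in the variables $p_a\nu_a(\lambda)$, so this algorithm runs in polynomial time for fixed $m$. When $m$ is part of the input, even approximate feasibility in a known model is NP-hard (Appendix E).

The general form (REC) also handles incentive constraints. Let $a=(a^1,\dots,a^m)$ be the joint action of $m$ players with costs $g_i$. A mediator with cost $c$ privately recommends actions, and the history is public. The mediator's strategy is a *correlated equilibrium* if no player lowers its expected total cost by any unilateral strategy of disobedience. Let $u_{h,i}(x,a)$ be the action value of the zero-sum game in which the other players jointly maximize the cost of player $i$.

**Corollary 4.5 (Optimal equilibria).** *Suppose these $m$ zero-sum games have been solved to uniform accuracy $\varepsilon'$. That is, we have estimates $\widehat u\ge0$ with $|\widehat u-u|\le\varepsilon'$, and punishment strategies that force a cost of at least $u_{h,i}-\varepsilon'$ on player $i$. Under the conditions of Theorem 4.3, with $\ell=(c,g,0)\in\mathbb R^{2m+1}$, Algorithm 1 yields a mediator with the following property. With probability at least $1-\delta$, its cost is at most $2\varepsilon$ above that of any history-dependent correlated equilibrium, and no player gains more than $2\varepsilon+3\varepsilon'$ by disobeying it.*

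### 4.4 Ordinary Completeness Is Not Enough

Our assumptions ask for more than closure of the ordinary value functions. Some strengthening is necessary.

**Theorem 4.6.** *For every $H\ge5$ there is a family of feasible instances of (OPT), with two actions, one constraint, $c\equiv0$ and $\tau\equiv1/2$, that has the following properties.*

1. *The behavior policy is uniform, and $\beta\le4$.*
2. *There are known singleton classes $F_h$ such that the ordinary Bellman optimality operator, and the evaluation operator of every Markov policy, map $F_{h+1}$ into $F_h$ for the cost $g$.*
3. *Every learner given at most $2^{H-4}$ complete trajectories has $\mathbb E\,Z(\widehat\pi)\ge1/20$ on some instance.*

On this family the ordinary constrained problem requires no data. The proof is in Appendix E.

## 5 Other Related Work

**Time-consistent constraints.** Chow and Pavone (2013) treat dynamic risk constraints by dynamic programming over thresholds. Gan and Mandal (2026) study constraints on subprocesses and show that stationary policies are suboptimal and hard to optimize. Promised values underlie algorithms for stochastic games (MacDermed & Isbell, 2009) and tabular principal-agent learning (Gan et al., 2023). Carrara et al. (2019) fit budget-conditioned values from batch data, and show that their operator is not a contraction. Anytime constraints (McMahan & Zhu, 2024) concern realized past costs, which can simply be added to the state.

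**Prices and vector critics.** A multiplier alone need not determine a feasible plan (Messner & Pavoni, 2016). We address this with vector critics and lotteries over prices, using a minimax step in the spirit of Blackwell (1956). For a linear aggregator, our backup is essentially the envelope update of Yang et al. (2019).

**Statistical tools.** Subroutine (A) adapts the min-max-min objective of Modi et al. (2024). Subroutine (B) follows the tournament principle (Devroye & Lugosi, 2001) and resembles the pairwise regression of Amortila et al. (2024). Subroutine (C) uses the bonus of Jin et al. (2021). The hidden labels in our lower bound follow Foster et al. (2022) and Jia et al. (2024).

## 6 Discussion

We have shown that constraints at every history can be learned from batch data without a transition model, at the same rate in $n$ as unconstrained problems. The policy passes prices forward, and the critic predicts everything those prices will produce.

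Three limitations remain. Subroutines (A) and (B) are statistical procedures, and we do not know how to implement them with an ordinary regression oracle. We obtain single-policy coverage only with known features. Finally, exact feasibility relies on a fallback.

## Appendix A. Equivalence: Proof of Proposition 2.1

The map from $v$ to $\Phi_h$ is continuous and monotone. Adding $s\mathbf 1$ to $v$ adds $s\mathbf 1$ to its output, which gives (1). The output lies in $[0,B_h]^J$ because $\tau\ge0$.

By the tower property, the first $m+1$ coordinates of $W_h^\pi$ are the conditional expected remaining costs. The last coordinate $Z_h$ is nonnegative, so it satisfies
$$Z_h=\max\{\mathrm{viol}_h,\ \mathbb E[Z_{h+1}\mid\omega_h]\},\qquad Z_{H+1}=0.$$
Thus $(Z_h)$ is a supermartingale that dominates $(\mathrm{viol}_h)$, and $\mathbb E\,\mathrm{viol}_\sigma\le Z_1$ for every $\sigma$.

Let $\sigma$ be the first time at which $Z_h=\mathrm{viol}_h$. Then $\sigma\le H$ and the stopped process is a martingale, so equality holds for this $\sigma$. Hence $Z_1=Z(\pi)$. ∎

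## Appendix B. Error Propagation: Proof of Theorem 4.1

**Part (a).** Let $E_h(\omega_h)=\mathbb E^\pi[\sum_{t\ge h}(e_t^++\eta)\mid\omega_h]$. We prove by backward induction that for every history $\omega_h$ there is a decision with
$$U_h(x_h,p,\nu)\le W_h^\pi(\omega_h)+E_h(\omega_h)\mathbf 1.\tag{2}$$

*Step 1: A fixed price.* For every $\lambda\in\Lambda$ and every $\omega_{h+1}$,
$$\lambda^\top V_{h+1}(x_{h+1},\lambda)\le\lambda^\top W^\pi_{h+1}(\omega_{h+1})+E_{h+1}(\omega_{h+1}).\tag{3}$$
For $h=H$ both sides vanish. For $h<H$, the best response is at least as good in direction $\lambda$ as the decision supplied by (2) at step $h+1$.

Fix $\omega_h$ ending in $x$, and an action $a$ with $\pi(a\mid\omega_h)>0$. Write
$$q=Q_h^\pi(\omega_h,a),\qquad s_a=e_h^+(x,a)+\eta+\mathbb E^\pi[E_{h+1}\mid\omega_h,a].$$
Given $(\omega_h,a)$, the next state has law $P_h(\cdot\mid x,a)$. Take conditional expectations in (3) and add $\lambda^\top\ell_h(x,a)$. The left side becomes $\lambda^\top(\mathbb T_hf_{h+1})(x,a,\lambda)$. By the definition of $e_h^+$,
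$$\lambda^\top\big(f_h(x,a,\lambda)-q\big)\le s_a-\eta\qquad\text{for all }\lambda\in\Lambda .$$

*Step 2: A lottery over prices.* Let $w$ be any probability vector, and let $\lambda$ be a price with $\|w-\lambda\|_1\le\eta$. Since $f_h-q\in[-1,1]^J$, we get $w^\top(f_h(x,a,\lambda)-q)\le s_a$. The minimax theorem for finite games now gives
$$\min_{\nu_a}\max_j\sum_\lambda\nu_a(\lambda)\big(f_h(x,a,\lambda)-q\big)_j=\max_w\min_{\lambda\in\Lambda}w^\top\big(f_h(x,a,\lambda)-q\big)\le s_a .$$
So some $\nu_a$ satisfies $\sum_\lambda\nu_a(\lambda)f_h(x,a,\lambda)\le q+s_a\mathbf 1$.

*Step 3: Aggregation.* Take these $\nu_a$ and $p=\pi(\cdot\mid\omega_h)$. Since $\sum_ap_as_a=E_h(\omega_h)$, condition (1) gives (2). The case $h=1$ is the claim. The decisions in (2) are used only to establish the pointwise inequality (3), so they need not be chosen measurably.

**Part (b).** Let $E_h^-=\mathbb E^{\widehat\pi}[\sum_{t\ge h}e_t^-\mid\omega_h]$. The claim is trivial at step $H+1$. Assume it at step $h+1$, and let $(p,\nu)$ be the decision held at $\omega_h$.

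Given $a_h=a$, the price $\xi_h\sim\nu_a$ and the next state are independent, and $\widehat U_{h+1}=V_{h+1}(x_{h+1},\xi_h)$. Therefore
$$\begin{aligned}Q_h^{\widehat\pi}(\omega_h,a)&\le\sum_\lambda\nu_a(\lambda)(\mathbb T_hf_{h+1})(x_h,a,\lambda)+\mathbb E[E^-_{h+1}\mid\omega_h,a]\,\mathbf 1\\&\le\sum_\lambda\nu_a(\lambda)f_h(x_h,a,\lambda)+\big(e_h^-(x_h,a)+\mathbb E[E^-_{h+1}\mid\omega_h,a]\big)\mathbf 1 .\end{aligned}$$
Condition (1) gives $W_h^{\widehat\pi}\le\widehat U_h+E_h^-\mathbf 1$. ∎

## Appendix C. Analysis of the Subroutines: Proof of Theorem 4.2

Fix $h$ and condition on the later batches, which determine $V_{h+1}$. The samples $(z_k,y_k)$ are then independent, the labels lie in $[0,B_h]$, and the regression function is $f^*=\mathbb T_hf_{h+1}$. Clipping cannot increase any error. We prove each bound with failure probability $\delta/H$ and take a union bound over $h$.

### C.1 Low-rank least squares

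*Step 1: The true family has low rank.* The set $K=\{P_hu:0\le u\le B_{h+1}\}$ is convex and contains 0, and $\ell_{h,0}+K\subseteq F$. Suppose $K$ contains $R$ linearly independent functions. Then there are $R$ points at which their value vectors are independent. Evaluation at these points maps $K$ onto a set with nonempty interior in $\mathbb R^R$. All sign patterns occur around an interior point, so $F$ pseudo-shatters these points and $R\le d$. Hence the functions $f_i^*$ belong to $F$ and span at most $d+J$ dimensions.

*Step 2: Each output is accurate.* We use the following standard consequence of Györfi et al. (2002, Theorem 11.4) and Haussler (1995, Corollary 3). Suppose the labels and the class $F$ take values in $[0,1]$, and $F$ has pseudo-dimension $d\ge1$. Then, for a universal constant $\kappa_0\ge1$, with probability at least $1-\delta'$ every $f\in F$ satisfies
$$\|f-f_i^*\|_{\mu_h}^2\le2\big(L_i(f)-L_i(f_i^*)\big)+r,\qquad r=\kappa_0\,\frac{d\log(3n)+\log(1/\delta')}{n}.\tag{4}$$
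Apply this to all $i\in I$ with $\delta'=\delta/(H|I|)$. The left side of (4) is nonnegative, so $L_i(f_i^*)-\inf_FL_i\le r/2$ for all $i$. By Step 1 the true family is a candidate. The returned family therefore satisfies
$$L_i(f_i)-L_i(f_i^*)\le L_i(f_i)-\inf_FL_i\le r/2+1/n.$$
By (4), $\|f_i-f_i^*\|^2_{\mu_h}\le4r$ for all $i$.

*Step 3: The worst output is accurate.* The differences $f_i-f_i^*$ lie in a subspace of $L_2(\mu_h)$ of dimension at most $2(d+J)$. Let $(\psi_l)$ be an orthonormal basis of it. By Cauchy–Schwarz,
$$\max_i\,(f_i-f_i^*)(z)^2\le4r\sum_l\psi_l(z)^2\quad\text{almost everywhere}.$$
Integrating gives $\|f-f^*\|^2_{\mu_h,\infty}\le8(d+J)r$. The bound follows from $\log|I|\le J\log(N+1)+\log J$. ∎

### C.2 Tournament

All norms here are $\|\cdot\|_{\mu_h,\infty}$. Let $\bar f\in\mathcal Q_h$ be closest to $f^*$, so that $\|\bar f-f^*\|\le d_{\mathcal Q}$. Put
$$s=\sqrt{\log(H|\mathcal Q_h|/\delta)/n},\qquad t=d_{\mathcal Q}+\sqrt2\,s.$$

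Fix $f\in\mathcal Q_h$ and let $r=\|f-\bar f\|$. Let $\Delta(z)$ be the value of $f-\bar f$ at the selected index, so that $\mathbb E\Delta^2=r^2$. A summand of $S(f,\bar f)$ equals $\Delta^2+2\Delta(\bar f-y)$, evaluated at that index. The index depends only on $z$, so the summand has mean at least $r^2-2rd_{\mathcal Q}$. It lies in $[-1,1]$ and has second moment at most $4r^2$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/H$, every $f\in\mathcal Q_h$ satisfies
$$S(f,\bar f)\ge r^2-2rd_{\mathcal Q}-2\sqrt2\,rs-\tfrac43s^2\ge(r-t)^2-2t^2 .\tag{5}$$
Since $S$ is antisymmetric, (5) gives $\max_fS(\bar f,f)\le2t^2$. The returned critic $\widehat f$ therefore has $S(\widehat f,\bar f)\le2t^2$. Applying (5) to $\widehat f$ gives $\|\widehat f-\bar f\|\le3t$. Thus
$$\|\widehat f-f^*\|\le3t+d_{\mathcal Q}\le4d_{\mathcal Q}+5s.\qquad∎$$

### C.3 Pessimistic ridge regression

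By Assumption 3, $f_i^*=\phi^\top\theta_i$ with $\|\theta_i\|_2\le2\sqrt d$. The noise is conditionally 1-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, the ridge estimate satisfies
$$\|\widehat\theta_i-\theta_i\|_{\Sigma_h}\le\sqrt{\log\det\Sigma_h+2\log(1/\delta')}+2\sqrt d.$$
Take $\delta'=\delta/(H|I|)$ and use $\det\Sigma_h\le(1+n)^d$. The right side is then at most $\alpha$ for all $i$. By Cauchy–Schwarz,
$$f_i^*\le f_i\le f_i^*+2\alpha\|\phi\|_{\Sigma_h^{-1}}$$
everywhere. Clipping to $[0,B_h]$ preserves both inequalities. ∎

## Appendix D. End-to-End Analysis

### D.1 Proof of Theorem 4.3

Work on the event of Theorem 4.2. By Assumption 1 and Cauchy–Schwarz, every policy $\pi'$ satisfies $\mathbb E^{\pi'}\sum_he_h^\pm\le H\sqrt\beta\,e$. This includes $\widehat\pi$.

Let $\pi$ be feasible. Theorem 4.1(a) gives a root decision with $U_1\le W(\pi)+\varepsilon\mathbf 1$. This decision is admissible in step 2 of Algorithm 1. The chosen decision therefore has
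$$\widehat U_{1,0}\le W_0(\pi)+\varepsilon,\qquad\widehat U_{1,j}\le\rho_j+\varepsilon\quad(j\ge1).$$
Theorem 4.1(b) gives $W(\widehat\pi)\le\widehat U_1+\varepsilon\mathbf 1$. The statement for (OPT) follows from Proposition 2.1. ∎

### D.2 Proof of Theorem 4.4

On the event of Theorem 4.2(C), Theorem 4.1 gives two facts. At every history, $W_h^{\widehat\pi}\le\widehat U_h$. For every $\pi$, some root decision has $U_1\le W(\pi)+\Gamma(\pi)\mathbf 1$. Part (a) follows as in D.1.

For part (b), let $\widehat v_h=\max_i(\widehat U_{h,i}-\tau_{h,i}(x_h))_+$. Couple $\widetilde\pi$ with the policy $\widehat\pi$ that has the same root decision and never takes the fallback. Constraint costs are nonnegative, so
$$G^{\widetilde\pi}_{h,i}\le(1-\zeta_h)\,G^{\widehat\pi}_{h,i}\le(1-\zeta_h)(\tau_{h,i}+\widehat v_h)\le\tau_{h,i}.$$
The last inequality is clear if $\zeta_h=1$. Otherwise it follows from $\zeta_h\tau_{h,i}\ge\widehat v_h$.

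The form of $\Phi$, together with $e_h^-=0$, gives
$$\widehat U_{h,m+1}\ge\max\big\{\widehat v_h,\ \mathbb E^{\widehat\pi}[\widehat U_{h+1,m+1}\mid\omega_h]\big\}.$$
Hence $\mathbb E^{\widehat\pi}\widehat v_h\le\widehat U_{1,m+1}$ for each $h$, and
$$C(\widetilde\pi)\le C(\widehat\pi)+\sum_h\mathbb E^{\widehat\pi}\zeta_h\le\widehat U_{1,0}+(H/\tau_{\min})\,\widehat U_{1,m+1}.$$
The root decision minimizes the right side. A feasible $\pi$ has $Z(\pi)=0$, so the right side is at most $C(\pi)+(1+H/\tau_{\min})\Gamma(\pi)$.

To bound $\mathbb E\,\Gamma(\pi)$, draw a fresh point from $\mu_h$ with feature vector $\phi$, and let $\Sigma'=\Sigma_h+\phi\phi^\top\preceq2\Sigma_h$. The squared $\Sigma'^{-1}$-norms of the $n+1$ feature vectors are exchangeable and sum to at most $d$. So $\mathbb E\|\phi\|^2_{\Sigma_h^{-1}}\le2d/(n+1)$. A change of measure and Jensen's inequality finish the proof. ∎

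### D.3 Proof of Corollary 4.5

Let $\Phi_{h,j}=\sum_ap_aq_{a,j}$ for $j\le m$. For each player $i$, let
$$\Phi_{h,m+i}=\sum_{a^i}\max\Big\{\sum_{a^{-i}}p_a\,q_{a,m+i},\ \ \max_{b\ne a^i}\sum_{a^{-i}}p_a\big(q_{a,i}-\widehat u_{h,i}(x,(b,a^{-i}))\big)\Big\}.$$
Each inner sum is monotone in $q$ and grows by at most $\sum_{a^{-i}}p_as_a$ when $q_a$ grows by $s_a\mathbf 1$. So (1) holds. The output lies in $[0,B_h]^J$ because $\widehat u\ge0$.

By backward induction, $W_{m+i}(\pi)$ is the largest expected saving in the following stopping problem. Player $i$ sees the history and its recommendation, chooses when and how to disobey for the first time, and then pays $\widehat u$ in place of its remaining cost.

Let $\pi$ be the obedient play of an exact equilibrium. After disobeying, a player can hold its remaining expected cost to at most $u$ by playing its minimax strategy. The stopping problem with $u$ in place of $\widehat u$ therefore has value 0, and so $W_{m+i}(\pi)\le\varepsilon'$.

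Apply Theorem 4.3 with $\rho_i=1$ and $\rho_{m+i}=\varepsilon'$. This gives the cost bound and $W_{m+i}(\widehat\pi)\le\varepsilon'+2\varepsilon$. Let the mediator follow $\widehat\pi$ and switch to the punishment strategy after the first disobedience, sending the offender only uninformative recommendations. The offender then pays at least $u-\varepsilon'\ge\widehat u-2\varepsilon'$. Its gain is at most $2\varepsilon+3\varepsilon'$. ∎

## Appendix E. Lower Bounds

### E.1 Proof of Theorem 4.6

*Construction.* Let $R=40H\cdot4^H$. Each step $2\le h\le H-1$ has $2R$ states, of which half have color 0 and half have color 1. An instance is specified by these colorings and a bit $\theta$. Moving to a color means moving to a uniformly random state of that color.

- At step 1, action $a$ moves to color $a\oplus\theta$.
- At steps $2,\dots,H-2$, action 0 keeps the color and action 1 draws a fresh fair color.
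- At step $H-1$, color 0 leads to $x_H=1/2$. Color 1 leads to $x_H=0$ or $x_H=1$ with equal probability.

The only nonzero cost is $g_H(x,a)=x$. Under every policy, $G_h=1/2$ for $h<H$ and $G_H=x_H$. Thus
$$Z(\pi)=\tfrac12\Pr{}^\pi(x_H=1).$$
Playing $\theta$ and then always 0 is feasible.

Property 2 holds with $F_{H+1}=\{0\}$, $F_H=\{g_H\}$ and $F_h=\{1/2\}$ for $h<H$. Under uniform actions the color is fair at each step, so no policy more than doubles the probability of any state. With two actions, this gives $\beta\le4$.

*An idealized experiment.* Draw $\theta$ and the colorings uniformly. Generate $n\le2^{H-4}$ training trajectories, followed by one test trajectory of the learned policy. In the idealized experiment the colors evolve as above, but each observed state at steps $2,\dots,H-1$ is replaced by an independent uniform label.

With probability at least $1-n2^{-(H-3)}\ge1/2$, every training trajectory uses action 1 somewhere in steps $2,\dots,H-2$. Given this event, the data are independent of $\theta$. The test actions before step $H$ are then independent of $\theta$ and of the fresh colors in the test trajectory. So the final test color is fair, and $\Pr(x_H=1)\ge1/8$ overall.

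*Coupling.* Generate the real experiment sequentially, revealing the colorings only at visited states. At most $n$ states have been seen previously at any step. A draw of a prescribed color repeats one of them with probability at most $n/R$. Otherwise, by symmetry, it is uniform over the unseen states. An idealized label has the same two properties.

The two experiments can therefore be coupled to agree except with probability $Hn(n+1)/R\le1/40$. In the real experiment $\Pr(x_H=1)\ge1/10$. Hence $\mathbb E\,Z(\widehat\pi)\ge1/20$ on average over the instances, and so on at least one of them. ∎

### E.2 Hardness for many constraints

Take a 3-CNF formula with $k$ variables and $H-k$ clauses, and introduce one constraint per literal. In the first $k$ steps the agent assigns the variables. The state following each assignment has threshold 0 for the literal just falsified. All other thresholds are 1. In each remaining step the agent picks a literal of the next clause and pays $1/H$ to that literal's constraint.

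If the formula is satisfiable, some policy has $Z=0$. Otherwise every trajectory pays for some falsified literal, so $\sum_{h=2}^{k+1}\mathbb E\,\mathrm{viol}_h\ge1/H$ and every policy has $Z\ge H^{-2}$. Distinguishing the two cases is therefore NP-hard. ∎
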